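# Geometric GAN Is Exactly Solvable and Time-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric GAN separates true from generated samples with an SVM hyperplane and moves the generated samples along its normal vector. Its hinge loss is widely used, but its original theory concerns only the equilibrium. We solve the training dynamics in the standard infinite-capacity model. The generator at time $t$ is obtained from the initial one by exchanging the support vectors of a single SVM with penalty $t$. It equals the data distribution from the moment this SVM becomes the mean difference classifier. Among GANs with pointwise optimal discriminators and equally scaled losses, it has the smallest total variation error at every time. With annealed noise on the data, it reproduces the probability flow of a diffusion model exactly, and learns every distribution on the $d$-torus to Wasserstein accuracy $\varepsilon$ in time $\frac d8\log(1+d/\varepsilon^2)$. Every smooth GAN loss fails under this schedule unless it is slowed by a factor of order at least $\varepsilon^{-1/3}$. Finally, bounded SVM discriminators with smooth, changing features approach the same trajectories as the tuning parameter grows.

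## 1 Introduction

A generative adversarial net (GAN) [1] trains a generator against a classifier that separates the data density $p$ from the generated density $q$. Lim and Ye [2] proposed using a soft-margin SVM as the classifier. In their *geometric GAN*, the discriminator minimizes

$$R(D,q)=\int [1-D]_+\,p\,dx+\int[1+D]_+\,q\,dx, \tag{1}$$

and the generator increases the mean of $D$ over its samples.

They showed that a Nash equilibrium must satisfy $q=p$. Most GAN losses share this property, and it does not say whether training gets there. Two questions remained: does geometric GAN converge, and is its hyperplane better than the alternatives?

At first sight the hinge loss is the worst possible choice. Its minimizer is $\operatorname{sign}(p-q)$, which has no gradient to follow and does not encode the density ratio. However, the minimizer is undetermined on the set $\{p=q\}$. We show that all the motion takes place on this set, inside the margin, and that the dynamics determines the discriminator there. This gives four results.

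- **Exact solution.** Training follows the regularization path of one SVM. It converges from every initial density, typically in finite time on compact domains, and never increases the error at any point.
- **Optimality.** No other loss of the same scale, even one that changes during training, is ahead at any time.
- **Exponential separation.** Under geometric annealing, geometric GAN learns arbitrary data in time logarithmic in $1/\varepsilon$. Smooth losses require a polynomial slowdown.
- **Independence of the features.** These trajectories are limits of training with bounded SVM discriminators in feature space.

Throughout, time is continuous, expectations are exact, and each generated sample moves freely.

## 2 Related Approaches

### 2.1 GAN training as a flow

With an optimal discriminator, the generator loss of GAN or $f$-GAN [3] at a point is a function $h(r)$ of $r=q/p$. Gradient descent on the samples gives

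$$\partial_tq=\operatorname{div}\big(q\nabla h(q/p)\big), \tag{2}$$

as in [4, 5]. We call (2) a *smooth GAN* if $h\in C^\infty(0,\infty)$ and $h'>0$. Both the minimax and the non-saturating forms of [1] are smooth GANs. Huang and Zhang [6] proved well-posedness and convergence as $t\to\infty$ for the Jensen–Shannon flow. Their theory does not cover the hinge loss, for which $h$ jumps at $r=1$.

For kernel discriminators, Chizat et al. [7] prove global convergence of the mean difference flow for the Coulomb kernel and local convergence for smoother Sobolev kernels. Chen et al. [8] obtain near-global convergence for a kernelized $\chi^2$ flow under assumptions along the trajectory. Kernel-regularized $f$-divergences, including total variation, are studied in [9].

### 2.2 SVM paths and obstacle problems

Hastie et al. [10] studied the regularization path of the SVM. Carmichael and Marron [11] showed that, for balanced classes, the SVM direction becomes the mean difference direction beyond a threshold of regularization.

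Our flow turns out to be a weighted *sign fast diffusion equation*. Bonforte and Figalli [12] studied the unweighted equation in one dimension, including its finite-time extinction. Briani et al. [13] represented the corresponding unweighted flow by obstacle problems. The mechanism of Theorem 3.1 is theirs. We identify it in adversarial training and prove it for general weights and integrable data. To our knowledge, Theorems 3.2–3.5 are new, apart from the standard observation in Theorem 3.4(a).

### 2.3 Annealing

Mehrjou et al. [14] proposed cooling the target geometrically from the uniform distribution to the data. They conjectured that training stays at equilibrium in the continuous annealing limit, whatever the loss. We find that at finite cooling speed the loss is decisive. The hinge loss acts like a sliding-mode controller [15], and it produces the probability flow of Song et al. [16].

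## 3 Dynamics of Geometric GAN

### 3.1 Training as an SVM regularization path

Let the sample space be $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $p$ be a positive continuous probability density and $q_0$ any probability density. Capital letters denote the corresponding distributions. Put

$$\mathcal E(f,g)=\int\nabla f\cdot\nabla g\,dP,\qquad \mathcal E(f)=\mathcal E(f,f).$$

Let $H$ be the Hilbert space of weakly differentiable $f\in L^2(P)$ with $\mathcal E(f)<\infty$. Write $H_b$ for its bounded elements and $B_t=\{f\in H:|f|\le t\}$. We write $\operatorname{osc}f=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$ and, for smooth $p$, $\mathcal Lf=p^{-1}\operatorname{div}(p\nabla f)$.

Clipping $D$ to $[-1,1]$ does not increase (1), and after clipping $R(D,q)=2-\int D(p-q)$. Hence a clipped $D$ is optimal exactly when

$$D\,(p-q)=|p-q|\quad\text{a.e.} \tag{3}$$

**Definition.** A *geometric GAN flow* consists of probability densities $q_t$ and discriminators $D\in L^2_{\rm loc}([0,\infty);H)$ with $|D|\le1$, such that (3) holds for almost every $t$ and

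$$\int\chi\,(q_t-q_0)=\int_0^t\!\!\int\nabla\chi\cdot\nabla D_s\;q_s\,dx\,ds\qquad(t\ge0,\ \chi\in H_b). \tag{4}$$

Equation (4) is the continuity equation for samples moving with velocity $\nabla D_t$, which is the generator update of [2]. A Sobolev function has zero gradient almost everywhere on each level set. Therefore (3) implies

$$q_t\nabla D_t=p\nabla D_t. \tag{5}$$

Now consider one SVM between the data and the *initial* generator:

$$\min_{D\in H}\ \frac t2\,\mathcal E(D)+R(D,q_0). \tag{6}$$

This is the soft-margin cost of [2] with $t$ in place of $1/(Cn)$, and with the gradient penalty of [17] as $\|w\|^2$. Its *support vector densities* are the multipliers $0\le\alpha_t\le p$ and $0\le\beta_t\le q_0$ satisfying

$$t\,\mathcal E(D,\chi)=\int\chi(\alpha_t-\beta_t),\qquad \alpha_t=p\ \text{ on }\{D<1\},\qquad\beta_t=q_0\ \text{ on }\{D>-1\}.$$

The mean difference classifier for the same norm solves

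$$\mathcal E(U^{MD},\chi)=\int\chi\,(p-q_0)\qquad(\chi\in H_b). \tag{7}$$

Set $T^*=\frac12\operatorname{osc}U^{MD}$ if (7) has a solution in $H_b$, and $T^*=\infty$ otherwise. By elliptic regularity, $T^*$ is finite on the torus when $p$ is smooth and $q_0$ is bounded.

**Theorem 3.1.** *A geometric GAN flow exists, and its densities are unique. They satisfy*

$$q_t=q_0-\beta_t+\alpha_t.$$

*For $s\le t$, the value $q_t(x)$ lies between $q_s(x)$ and $p(x)$ for almost every $x$. Moreover, $\|q_t-p\|_1\to0$, and $q_t=p$ if and only if $t\ge T^*$.*

*Proof.* See Appendix B.

Thus training replaces the fake support vectors of (6) by the true ones. The training time is the population version of the threshold in [11].

### 3.2 Optimality of the SVM hyperplane

Appendix A shows that GAN variants with pointwise optimal discriminators share the form

$$\int\chi\,(\tilde q_s-q_0)=-\int_0^s\mathcal E(\psi_\sigma,\chi)\,d\sigma\qquad(\chi\in H_b). \tag{8}$$

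We call $\psi$ the *pressure*. For a minimax GAN, $\psi_\sigma(x)$ is the discriminator's loss on a true sample at $x$.

Multiplying a loss by a constant rescales time, so comparing losses requires a unit. We use the range of the pressure and define the *clock*

$$\theta(s)=\frac12\int_0^s\operatorname{osc}\psi_\sigma\,d\sigma.$$

For geometric GAN, $\theta(s)=s$ until convergence. For the original minimax GAN, $\theta(s)\le s$ as long as $\tilde q/p\le e^2-1$, so in that range no rescaling is needed.

We measure error by how well an SVM can still separate the two classes:

$$F_\lambda(q)=2-\inf_{D\in H}\Big\{R(D,q)+\frac\lambda2\mathcal E(D)\Big\}.$$

At one end, $F_0(q)=\|p-q\|_1$. At the other, $2\lambda F_\lambda(q)$ increases as $\lambda\to\infty$ to the squared Sobolev distance of [18] with weight $P$.

**Theorem 3.2.** *Let $q_t$ be the geometric GAN flow. Let $\tilde q_s$ be any probability densities satisfying (8) with $\psi\in L^1_{\rm loc}([0,\infty);H)$. If $\theta(s)\le t$, then*

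$$F_\lambda(\tilde q_s)\ge F_\lambda(q_t)\qquad\text{for every }\lambda\ge0.$$

*Equality holds for all $\lambda$ only if $\tilde q_s=q_t$. In particular, no such flow reaches $p$ before its clock reads $T^*$.*

*Proof.* See Appendix B.

The competitor may change its loss at every instant, with full knowledge of $p$ and of the stopping time. One trajectory is nevertheless optimal for all horizons and all $\lambda$. Any lower bound computed for geometric GAN therefore applies to the whole class.

**Example 3.1 (Recovering a missing mode).** Let $p$ be even on $\mathbb R$, and let $q_0=2p\,\mathbf 1_{x<0}$. Then $q_t=p$ on $(-z,z)$ and $q_t=q_0$ elsewhere, where

$$t=\int_0^z\frac{P([x,z])}{p(x)}\,dx.$$

To check this, apply Lemma B.1 to the odd function $U$ with $pU'=P([|x|,z])$ on $(-z,z)$ and $U'=0$ elsewhere. The error is $\|p-q_t\|_1=P(|x|>z)$. For an equal mixture of $N(\pm a,\sigma^2)$, halving it takes time $\exp\big((1+o(1))a^2/2\sigma^2\big)$ as $\sigma\to0$. By Theorem 3.2, no choice of loss does better.

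### 3.3 Convergence with an annealed target

Annealing removes this obstruction. Let $P$ be **any** probability measure on $\mathbb T^d$. Let $p_t$ be the density of $X+\sqrt{\tau(t)}\,Z$ modulo $\mathbb Z^d$, where $X\sim P$, $Z$ is an independent standard Gaussian, and

$$\tau(t)=\frac1{e^{8t/d}-1}. \tag{9}$$

Then $p_t$ is smooth and positive on $[0,\infty)\times\mathbb T^d$, with $p_0=1$. The annealed flow is defined as before, with $q_0=1$, $H=H^1(\mathbb T^d)$, and $p_t$ in place of $p$ in (3).

**Theorem 3.3.** *An annealed geometric GAN flow exists. Every such flow satisfies $q_t=p_t$ for all $t$, and*

$$\nabla D_t=\tfrac12|\tau'(t)|\,\nabla\log p_t\qquad\text{for almost every }t.$$

*Consequently, $W_2(Q_t,P)\le\varepsilon$ for all $t\ge\frac d8\log(1+d/\varepsilon^2)$.*

The two classes are never separable, yet the normal vector is forced to be proportional to the score of the noisy data. The time bound involves no property of $P$.

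Smooth GANs behave differently. For smooth positive data on the torus, (2) has a unique global smooth positive solution, by the maximum principle and quasilinear parabolic theory [19].

**Theorem 3.4.** *Fix any smooth GAN.*

*(a) If $p$ and $q_0\ne p$ are smooth and positive on $\mathbb T^d$, then $q_t\ne p$ for every $t$.*

*(b) There is $c>0$ with the following property. For every $M\ge1$, there is a finitely supported $P$ on $\mathbb T^1$ such that training from $q_0=1$ against the slowed target $p_{t/M}$ satisfies*

$$W_1(Q_t,P)\ge cM^{-3}\qquad\text{for all }t\ge0.$$

*Proofs.* See Appendices C and D.

A smooth loss generates a velocity only when $q$ lags behind the target. When the modes separate, the lag is frozen into their weights.

### 3.4 SVM hyperplanes in feature space

We now return to linear discriminators $D=\langle w,\Phi_t\rangle$ on $\mathbb T^d$, with the offset absorbed into the features. Fix an integer $m>d/2+2$. Assume that these discriminators form the Sobolev space $H^m$, and that the least $\|w\|^2$ representing $D$ is

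$$A_t(D,D)=\sum_{|i|,|j|\le m}\int a_{ij}(t,x)\,\partial^iD\,\partial^jD\,dx.$$

Here $(a_{ij})$ is symmetric and uniformly positive definite, with bounded $x$-derivatives of every order and a bounded $t$-derivative. Periodic Matérn features of Sobolev order $m$ are an example. They may be composed with a smooth invertible network whose weights move at bounded speed in a compact set.

Let the samples move with velocity $\nabla D^\lambda_t$, where

$$D_t^\lambda=\operatorname*{arg\,min}_{D\in H^m,\ |D|\le1}\Big\{R(D,q^\lambda_t)+\frac\lambda2A_t(D,D)\Big\}. \tag{10}$$

The minimizer lies in $C^2$ and is Lipschitz in the generated distribution by strong convexity. Thus, for prescribed features, Picard iteration gives a global trajectory. The features may also depend on $\lambda$ and on the trajectory, provided the bounds above are uniform.

**Theorem 3.5.** *Suppose either that $p$ is smooth and positive and $\int q_0\log q_0<\infty$, or that the target is annealed as in Section 3.3. Let $q_t$ be the geometric GAN flow. For every finite $T$,*

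$$\lim_{\lambda\to0}\ \sup_{t\le T}W_1(Q_t^\lambda,Q_t)=0.$$

*Proof.* See Appendix E.

In particular, if $T^*<\infty$, a large enough tuning parameter attains any prescribed accuracy at time $T^*$. This time depends neither on the accuracy nor on the features.

## 4 Conclusion

In the infinite-capacity model, geometric GAN traces an SVM regularization path, is the fastest GAN of its scale, and becomes a diffusion sampler under annealing.

These results concern training time and do not bound iteration counts or sample sizes. Theorem 3.2 does not cover discriminators with regularity constraints, such as those of Wasserstein GAN. Theorem 3.4(b) covers uniform slowdowns of (9), and other schedules remain open. Theorem 3.5 has no rate and imposes $|D|\le1$, which costs nothing for (1) and (6) but is a restriction for smooth features.

## A Pressure form of GAN and its variants

Let $\ell_+$ and $\ell_-$ be locally Lipschitz discriminator losses on true and fake samples. Suppose that $D\in H_b$ minimizes $p\,\ell_+(D)+q\,\ell_-(D)$ pointwise. Let the generator loss $g$ satisfy $g'=-k\ell_-'$, where $k$ is a locally bounded Borel scaling factor. The minimax case is $k=1$.

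The gradient of $D$ vanishes almost everywhere on the preimage of a null set. Hence, at almost every point where $\nabla D\ne0$, both losses are differentiable and $p\ell_+'(D)+q\ell_-'(D)=0$. With $\Psi'=k\ell_+'$, the chain rule gives

$$q\nabla g(D)=p\nabla\Psi(D).$$

Samples moving with velocity $-\nabla g(D)$ therefore obey (8) with $\psi=\Psi(D)$. The losses may depend on time. In the notation of (2), $\psi$ is a function of $r$ with $\psi'(r)=rh'(r)$.

| Name | $h(r)$ | $\psi(r)$ |
|---|---|---|
| Geometric GAN | $\operatorname{sign}(r-1)$ | $1+\operatorname{sign}(r-1)$ |
| GAN, minimax | $\log\frac r{1+r}$ | $\log(1+r)$ |
| GAN, non-saturating | $\log(1+r)$ | $r-\log(1+r)$ |
| $f$-GAN for $\int f(r)\,dP$ | $f'(r)$ | $rf'(r)-f(r)$ |

*Table 1: Generator losses and pressures. Here $\operatorname{sign}(0)$ is any value in $[-1,1]$.*

The total variation $f$-GAN has the same idealized flow as geometric GAN, up to the scale of time.

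## B Proofs for Theorems 3.1 and 3.2

We begin with two lemmas. Let $e\in L^1$ have integral zero, let $t>0$, and put $J_e(U)=\frac12\mathcal E(U)-\int Ue$. The first lemma is an estimate of Lewy–Stampacchia type.

**Lemma B.1.** *The functional $J_e$ has a minimizer on $B_t$, unique up to a constant. A function $U\in B_t$ is a minimizer if and only if some $e'\in L^1$ satisfies*

$$\mathcal E(U,\chi)=\int\chi\,(e-e')\quad(\chi\in H_b),\qquad Ue'=t|e'|. \tag{11}$$

*The residual $S_te:=e'$ is unique and lies pointwise between $0$ and $e$. If $e'\neq0$, the minimizer is unique.*

*Proof.* A minimizing sequence is bounded in $H$ and $L^\infty$, so a weak limit point is a minimizer. Strict convexity determines $\nabla U$, and hence also $e'$.

If (11) holds and $V\in B_t$, then

$$J_e(V)-J_e(U)=\tfrac12\mathcal E(V-U)+\int(U-V)e'\ge0.$$

Conversely, let $U$ be a minimizer and put $\Lambda(\chi)=\int\chi e-\mathcal E(U,\chi)$. Let $U^\delta$ be $U+\delta\chi$ clipped to $[-t,t]$. Clipping does not increase $\mathcal E$, so

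$$0\le J_e(U^\delta)-J_e(U)\le-\delta\Lambda(\chi)+\tfrac{\delta^2}2\mathcal E(\chi)+\int(U+\delta\chi-U^\delta)e.$$

Divide by $\delta$ and let $\delta\downarrow0$. Dominated convergence gives

$$\Lambda(\chi)\le N(\chi):=\int_{U=t}\chi_+e_++\int_{U=-t}\chi_-e_-.$$

The functional $N$ is sublinear, so Hahn–Banach extends $\Lambda$ to $L^\infty$ with $\Lambda\le N$. Since $|\Lambda(\chi)|\le\int|\chi||e|$, the extension is integration against some $e'\in L^1$. Testing with indicators and their negatives gives

$$-e_-\mathbf 1_{U=-t}\le e'\le e_+\mathbf 1_{U=t}.$$

This proves (11) and the pointwise bound.

Taking $\chi=1$ shows that $\int e'=0$. If $e'\ne0$, then $U$ equals each of $t$ and $-t$ on a set of positive measure. This fixes the constant. ∎

**Lemma B.2.** *Let $U$ minimize $J_e$ on $B_t$, and let $W$ minimize $J_{S_te}$ on $B_\delta$. Then $U+W$ minimizes $J_e$ on $B_{t+\delta}$, and*

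$$S_\delta S_te=S_{t+\delta}e,\qquad\mathcal E(W)\le\delta\big(\|S_te\|_1-\|S_{t+\delta}e\|_1\big). \tag{12}$$

*Moreover, $\|S_te\|_1\to0$ as $t\to\infty$.*

*Proof.* Put $e'=S_te$ and $e''=S_\delta e'$. Wherever $e''\ne0$, the function $e'$ has the same sign, so $(U+W)e''=(t+\delta)|e''|$. Adding the two instances of (11) proves the first claim and the identity in (12). Also,

$$\mathcal E(W)=\int W(e'-e'')\le\delta\|e'\|_1-\delta\|e''\|_1.$$

For the last claim, take $\chi=U$ in (11) and write $V=U/t$. Then

$$t\,\mathcal E(V)+\|S_te\|_1=\int Ve\le\|e\|_1.$$

Every weak limit point of $V$ as $t\to\infty$ is therefore constant. Since $|V|\le1$ and $\int e=0$, it follows that $\int Ve\to0$. ∎

**Proof of Theorem 3.1.** Put $e_0=p-q_0$, $e_t=S_te_0$ and $q_t=p-e_t$. By the lemmas, the $q_t$ are probability densities that move monotonically toward $p$ and converge to it. By (11), $e_t=0$ exactly when (7) has a solution in $B_t$, that is, when $t\ge T^*$.

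For $t\le T^*$, let $U_t$ be the minimizer of $J_{e_0}$ on $B_t$. It is unique also at $t=T^*$, because only one translate of $U^{MD}$ lies in $B_{T^*}$. For $t>T^*$, put $U_t=U_{T^*}$.

Clipping reduces (6) to $D\in B_1$, where its cost is $2+J_{e_0}(tD)/t$. Hence $U_t/t$ solves (6), with multipliers

$$\alpha_t=p-(e_t)_+,\qquad\beta_t=q_0-(e_t)_-.$$

The difference of the multipliers is unique, and $q_t=q_0-\beta_t+\alpha_t$.

We next check that this is a flow. By Lemma B.2, $|U_t-U_s|\le|t-s|$, and every partition satisfies

$$\sum_i\frac{\mathcal E(U_{t_{i+1}}-U_{t_i})}{t_{i+1}-t_i}\le\|e_0\|_1.$$

The piecewise linear interpolants of $U$ are thus bounded in $H^1(0,T;H)$. Hence $D=\partial_tU$ exists in $L^2(0,T;H)$, with $|D|\le1$. For $t<T^*$, Lemma B.2 gives $(U_t-U_{t-\delta})e_t=\delta|e_t|$. Dividing by $\delta$ and letting $\delta\to0$ proves (3) for almost every such $t$. For $t\ge T^*$, (3) is trivial. Equation (4) follows from (5) and (11).

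Finally, take two flows and put $U^i_t=\int_0^tD^i_s\,ds$ and $e^i_t=p-q^i_t$. Test (4) with $D_t^1-D_t^2$ and use (5) and (3):

$$\frac12\frac d{dt}\mathcal E(U^1_t-U^2_t)=-\int(D_t^1-D_t^2)(e_t^1-e_t^2)\le0.$$

Thus $\nabla U^1=\nabla U^2$, and so $q^1=q^2$. ∎

**Proof of Theorem 3.2.** Subtract from each $\psi_\sigma$ the midpoint of its range. Then $V=-\int_0^s\psi_\sigma\,d\sigma$ belongs to $B_t$, and $\int\chi(\tilde q_s-q_0)=\mathcal E(V,\chi)$. Put $\tilde e=p-\tilde q_s$.

Fix $\lambda>0$ and let $W$ minimize $J_{e_t}$ on $B_\lambda$. Then

$$\lambda F_\lambda(q_t)=-J_{e_t}(W),\qquad\lambda F_\lambda(\tilde q_s)\ge-J_{\tilde e}(W).$$

Using (11) first for $U_t$ and then for $W$,

$$\lambda\big(F_\lambda(\tilde q_s)-F_\lambda(q_t)\big)\ge\int W(q_t-\tilde q_s)=\mathcal E(U_t-V,W)=\int(U_t-V)(e_t-e_{t+\lambda}).$$

Where $e_t-e_{t+\lambda}>0$, we have $e_t>0$ and so $U_t=t\ge V$. Where it is negative, $U_t=-t\le V$. The last integral is therefore nonnegative. Letting $\lambda\downarrow0$ gives the case $\lambda=0$.

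If equality holds for a given $\lambda>0$, then $W$ also minimizes $J_{\tilde e}$ on $B_\lambda$. By (11), $\tilde e-S_\lambda\tilde e=e_t-S_\lambda e_t$. If this holds for all $\lambda$, letting $\lambda\to\infty$ gives $\tilde e=e_t$. ∎

## C Proof for Theorem 3.3

**Lemma C.1.** *At noise level $\tau$, we have $\operatorname{osc}\log p_t\le d/(4\tau(1+\tau))$.*

*Proof.* Let $k$ be the wrapped Gaussian density of variance $\tau$ on the circle. Since $p_t$ averages translates of $k^{\otimes d}$, it suffices to bound $\operatorname{osc}\log k$.

The Fourier coefficients of $k$ are positive, so its maximum is $k(0)$. Pairing opposite terms in the periodization gives $k(x)\ge e^{-x^2/2\tau}k(0)$. Thus $\operatorname{osc}\log k\le1/(8\tau)$, which suffices for $\tau\le1$. For $\tau\ge1$, the Fourier series gives $|k-1|\le3e^{-2\pi^2\tau}$. Hence $\operatorname{osc}\log k\le7e^{-2\pi^2\tau}$, which also suffices. ∎

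**Proof of Theorem 3.3.** Let $\varphi_t$ be $\frac12|\tau'|\log p_t$ minus the midpoint of its range. The heat equation gives

$$\partial_tp_t=-\operatorname{div}(p_t\nabla\varphi_t).$$

Since $|\tau'|=8\tau(1+\tau)/d$, Lemma C.1 yields $|\varphi_t|\le\frac12$. Therefore $(p_t,\varphi_t)$ is a geometric GAN flow.

Let $(q,D)$ be any flow. Put $e_t=p_t-q_t$ and $j_t=p_t\nabla(D_t-\varphi_t)$, both extended by zero to negative times. By (4) and (5),

$$\int\chi e_t=-\int_0^t\!\!\int j_s\cdot\nabla\chi\,dx\,ds. \tag{13}$$

Let $\zeta_t$ be $2(D_t-\varphi_t)$ clipped to $[-1,1]$. Where $e_t\ne0$, we have $D_t=\operatorname{sign}e_t$, and hence $\zeta_t=\operatorname{sign}e_t$. For almost every $t$ and every $\delta>0$, this gives

$$\|e_t\|_1-\|e_{t-\delta}\|_1\le\int\zeta_t(e_t-e_{t-\delta})=-\int_{t-\delta}^t\!\int j_s\cdot\nabla\zeta_t\,dx\,ds.$$

Integrate over $t\in[0,T]$, divide by $\delta$, and let $\delta\to0$. The time averages of $j$ converge to $j$ in $L^2$, so for almost every $T$,

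$$\|e_T\|_1\le-\int_0^T\!\!\int j\cdot\nabla\zeta=-\frac12\int_0^T\!\!\int p_t|\nabla\zeta_t|^2\le0.$$

By (13), $e_t$ is weakly continuous, so it vanishes for all $t$. Equation (13) then gives $\operatorname{div}j_t=0$ for almost every $t$. Testing with $D_t-\varphi_t$ shows that $\nabla D_t=\nabla\varphi_t$.

Finally, the coupling that defines $p_t$ gives $W_2(Q_t,P)^2\le d\,\tau(t)$. ∎

## D Proof for Theorem 3.4

Normalize $h(1)=0$, and let $\psi'(r)=rh'(r)$ with $\psi(1)=0$.

### D.1 No convergence in finite time

We use the classical logarithmic convexity argument. Put $v=\psi(q/p)$ and $\rho=1/\psi'(q/p)$, so that $\rho\,\partial_tv=\mathcal Lv$. Let $N=\int\rho v^2\,dP$ and $E=\mathcal E(v)=-\int\rho v\,\partial_tv\,dP$. On a bounded time interval, $|\partial_t\rho|\le C\rho$. While $N>0$, the Cauchy–Schwarz inequality gives

$$|N'+2E|\le CN,\qquad E'=-2\int\rho(\partial_tv)^2\,dP\le-2E^2/N.$$

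Thus $(E/N)'\le CE/N$. The quotient $E/N$ stays bounded, so $(\log N)'$ is bounded below and $N$ cannot vanish. This proves (a). ∎

### D.2 Frozen weights under annealing

We construct a lower barrier for $q$ that keeps too much mass on a light mode.

**Setup.** Fix a large integer $n$, depending only on $h$, and put

$$\kappa=n^{-2},\qquad\eta=\kappa/M,\qquad\omega=\eta^2.$$

Take data of period $1/n$. By uniqueness, the solution has the same period. Dilate space by $n$ and use the time $s=t/M$. The problem becomes

$$\partial_sq=\eta^{-1}\partial_x\big(q\,\partial_xh(q/p)\big),\qquad\tau'=-8\tau(1+\kappa\tau),\qquad\tau(0)=\infty$$

on $\mathbb T^1$, where $p$ is the current target. In these coordinates, choose $P=(1-\omega)\delta_0+\omega\delta_{1/2}$. It suffices to show $W_1(Q_s,P)\ge c\eta^3$ for small $\eta$, uniformly in $\kappa\le1$ and $s\ge0$. Undoing the dilation costs a factor $n$.

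Give the points $z\in\frac12\mathbb Z$ weights $m_z=1-\omega$ at integers and $m_z=\omega$ otherwise. Define

$$G=\tau\log\sum_zm_ze^{-(x-z)^2/2\tau},\qquad\varphi=4(1+\kappa\tau)G.$$

Then $\partial_sp=-\partial_x(p\,\partial_x\varphi)$. For $\tau\le1$, with absolute constants $C$,

$$|\varphi|\le C,\qquad\int\varphi p\ge-C\tau,\qquad\partial_s\varphi\ge-C\tau. \tag{14}$$

The first bound follows from $-\frac18-\tau\log2\le G\le C\tau$. For the second, average the inequality $G(x)\ge\tau\log m_z-(x-z)^2/2$ over $x=z+\sqrt\tau Z$ with $z\sim P$. For the third, let $\pi_z\propto m_ze^{-(x-z)^2/2\tau}$. Then

$$\partial_\tau G=\sum_z\pi_z\log(m_z/\pi_z),$$

which is at most the entropy of $\pi$. This entropy is bounded, because $\pi$ is a mixture of two discrete Gaussians on unit lattices with $\tau\le1$. Now use $-16\tau\le\tau'<0$.

**Comparison.** For a bounded function $u$, define $\underline r=h^{-1}(\eta u)$ and $\underline q=\underline r\,p$. Its residual in the equation is

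$$\mathrm{Res}=\partial_s\underline q-\partial_x(\underline q\,\partial_xu)=p\Big[\frac\eta{h'(\underline r)}\big(\partial_su-(\partial_xu)^2\big)-\underline r\,\mathcal L(u+\varphi)\Big]. \tag{15}$$

Subtract the equations for $\underline q$ and $q$, written in pressure form. Test with increasing approximations of the indicator of $\{\psi(\underline r)>\psi(q/p)\}$. The diffusion term is nonpositive, so

$$\frac d{ds}\int(\underline q-q)_+\le\int(\mathrm{Res})_+. \tag{16}$$

Let $\tau_0\le1$ be a small absolute constant, fixed below, and put $\tau_1=1/(400\log(1/\omega))$. For small $\eta$ we have $\tau_1<\tau_0$. Let $s_0<s_1$ be the times at which $\tau$ takes these values. The function $u$ below is uniformly bounded, so $\frac12\le\underline r\le2$ for small $\eta$.

**Stage 1: the lag develops ($s\le s_0$).** In this stage, constants may depend on $\tau_0$ and $h$. Put

$$u_0=\int\varphi p-\varphi,\qquad f=\partial_su_0-(\partial_xu_0)^2.$$

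Differentiating $\int u_0p=0$ gives $\int fp=0$. Let $u_1$ be the mean-zero solution of $\mathcal Lu_1=f/h'(1)$. The Fourier series of $p$ shows that $u_0$, $f$, $u_1$ and their first derivatives are $O(e^{-\tau})$, uniformly in $\omega$ and $\kappa$. Take

$$u=u_0+\eta u_1-\eta K\int_0^se^{-\tau(\sigma)}\,d\sigma.$$

The integral is bounded because $|\tau'|\ge8\tau$. In (15), the terms of order $\eta$ cancel, leaving

$$\mathrm{Res}/p=\eta^2e^{-\tau}\big(O(1)-K/h'(\underline r)\big).$$

This is nonpositive if $K$ is large and then $\eta$ is small. Since $\underline q=q=1$ at $s=0$, (16) gives $\underline q\le q$. By (14), at time $s_0$ we have $u\ge-\varphi-C_1\tau_0$ for small $\eta$, with $C_1$ absolute.

**Stage 2: the modes separate ($s_0\le s\le s_1$).** Define $b(s_0)=C_1\tau_0$ and $b'=C_2\tau$, with $C_2$ a large absolute constant. Then $b\le C\tau_0$ for all $s\ge s_0$. Switch to $u=-\varphi-b$, which can only lower $\underline q$ at $s_0$. By (14), $\partial_su\le0$, and also $\mathcal L(u+\varphi)=0$. Hence $\mathrm{Res}\le0$, and $\underline q\le q$ up to time $s_1$.

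**Stage 3: the error freezes ($s\ge s_1$).** Let $y=x-\frac12$. For $|y|\le0.2$,

$$p=\frac{\omega\,e^{-y^2/2\tau}}{\sqrt{2\pi\tau}}\,(1+\vartheta), \tag{17}$$

where $\vartheta\ge0$ and its first derivatives in $x$ and $\tau$ are bounded by an absolute constant. Indeed, every $z\ne\frac12$ satisfies $(x-z)^2-y^2\ge0.05$, while $1/\omega\le e^{1/(400\tau)}$.

Put $\gamma(s)=4\tau(1+\kappa\tau)\log\omega$. This function is negative and increasing, and $\frac1{100}\le-\gamma(s_1)\le\frac1{50}$. By (17), for $|y|\le0.2$,

$$\varphi-\gamma\le C\tau,\qquad|\partial_s(\varphi-\gamma)|\le C\tau,\qquad|\partial_x\log p|\le C/\tau.$$

Choose a smooth $0\le\chi\le1$ that equals $1$ for $|y|\le0.1$ and $0$ for $|y|\ge0.2$. Continue the barrier by

$$u=-\varphi-b+\big(\gamma(s)-\gamma(s_1)\big)\chi.$$

On the support of $\chi$,

$$\partial_su=-\partial_s(\varphi-\gamma)-b'-(1-\chi)\gamma'\le0.$$

Elsewhere $\partial_su\le0$ as in Stage 2. By (15), the residual can be positive only where $0.1\le|y|\le0.2$. There,

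$$\mathrm{Res}\le Cp/\tau\le C\omega\,\tau^{-3/2}e^{-1/(200\tau)}\le C\omega^2\tau^{-3/2}e^{-1/(400\tau)}.$$

Integrating (16) with $ds\le|d\tau|/(8\tau)$ gives $\int(\underline q-q)_+\le C\omega^2$ for all $s\ge s_1$.

On $I=\{|y|\le0.1\}$, we have $u\ge\frac1{100}-C\tau_0$. Fix $\tau_0$ so that this is at least $\frac1{200}$. Then $\underline r\ge1+c\eta$ on $I$. Also $\int_Ip\ge\omega(1-2\omega^2)$ by the Gaussian tail bound. Therefore

$$Q_s(I)\ge\omega+c\eta\omega-C\omega^2\ge\omega+c'\eta^3\qquad(s\ge s_1).$$

**Conclusion.** The function $g(x)=\min\{\operatorname{dist}(x,\mathbb Z),0.4\}$ is 1-Lipschitz, and $\int g\,dP=0.4\,\omega$. For $s\ge s_1$, we have $\int g\,dQ_s\ge0.4(\omega+c'\eta^3)$. For $s\le s_1$, the bound $q\ge p/2$ gives $\int g\,dQ_s\ge c\sqrt{\tau_1}$, which is much larger than $\omega$. In both cases $W_1(Q_s,P)\ge c''\eta^3$. This proves (b). ∎

## E Proof for Theorem 3.5

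We treat both cases together, allowing $p$ and $\mathcal L$ to depend smoothly on $t\in[0,T]$. Constants are independent of $\lambda\le1$. We write $D$, $q$ and $A$ for $D^\lambda_t$, $q^\lambda_t$ and $A_t$. By (10), $D$ maximizes

$$\int D(p-q)-\frac\lambda2A(D,D)\qquad\text{over }|D|\le1. \tag{18}$$

The first lemma uses the flow interchange idea of [20].

**Lemma E.1.** *We have $\sup_{t\le T}\mathrm{KL}(q\|p)+\lambda\int_0^T\|D\|_{H^{m+1}}^2\,dt\le C$.*

*Proof.* For smooth $f$, integration by parts and interpolation give

$$A(f,\mathcal Lf)=-\sum_kA(\partial_kf,\partial_kf)+O\big(\|f\|_{H^{m+1}}\|f\|_{H^m}\big)\le-c\|f\|_{H^{m+1}}^2+C\|f\|_{L^2}^2.$$

Fix $t$ and put $f_\sigma=e^{\sigma\mathcal L}D$. This semigroup preserves the bound $|f_\sigma|\le1$ and the integral against $p$. Comparing $D$ with $f_\delta$ in (18) yields

$$\lambda\int_0^\delta\big(c\|f_\sigma\|^2_{H^{m+1}}-C\big)\,d\sigma\le\frac\lambda2\big(A(D,D)-A(f_\delta,f_\delta)\big)\le\int(f_\delta-D)\,q.$$

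Divide by $\delta$ and let $\delta\to0$. Since $D\in C^2$, lower semicontinuity gives

$$c\lambda\|D\|^2_{H^{m+1}}\le C+\int q\,\mathcal LD.$$

The Jacobian formula for the flow of $\nabla D$ gives

$$\frac d{dt}\mathrm{KL}(q\|p)=-\int q\,\mathcal LD-\int q\,\partial_t\log p.$$

Combine the last two displays and integrate in time. ∎

**Lemma E.2.** *We have $\int_0^T\!\int(p+q)|\nabla D|^2\le C$. For each smooth vector field $v$,*

$$\int_0^T\Big|\int(p-q)\,v\cdot\nabla D\Big|\,dt\le C_v\,\lambda^{1/(2m+2)}.$$

*Proof.* Composing $D$ with the flow of $v$, in either time direction, preserves $|D|\le1$. Since $D\in H^{m+1}$, this variation is differentiable in $H^m$. Stationarity in (18) gives

$$\int(p-q)\,v\cdot\nabla D=\lambda A(D,v\cdot\nabla D). \tag{19}$$

One integration by parts gives $|A(D,f)|\le C\|D\|_{H^{m+1}}\|f\|_{H^{m-1}}$. Also $\|D\|_{H^m}\le C\|D\|_{H^{m+1}}^{m/(m+1)}$, because $|D|\le1$. The second claim now follows from Hölder's inequality and Lemma E.1.

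Since $H^m$ is an algebra, (19) extends by density to $v=\nabla D$. The Gagliardo–Nirenberg–Moser inequality [21] states that

$$\|\partial^if\,\partial^jf\|_{L^2}\le C\|f\|_\infty\|f\|_{H^k}\qquad(|i|+|j|\le k).$$

It gives $\||\nabla D|^2\|_{H^{m-1}}\le C\|D\|_{H^{m+1}}$. Hence

$$\int p|\nabla D|^2\le\int q|\nabla D|^2+C\lambda\|D\|^2_{H^{m+1}}. \tag{20}$$

Let $F(t)\in[0,2]$ be the maximum in (18). It is Lipschitz for fixed $\lambda$, and $F\ge0$ implies $\lambda A(D,D)\le4$. Using $D_t$ as a competitor at slightly earlier times gives

$$F'\le-\int q|\nabla D|^2+\|\partial_tp\|_1+C\lambda A(D,D)$$

almost everywhere. Thus $\int_0^T\!\int q|\nabla D|^2\le C$. Now apply (20) and Lemma E.1. ∎

**Proof of Theorem 3.5.** By Lemma E.1, the densities $q^\lambda_t$ are uniformly integrable. By Lemma E.2, they are uniformly $\frac12$-Hölder in time with respect to $W_1$. Every sequence $\lambda\to0$ therefore has a subsequence along which:

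- $q_t^\lambda\to\bar q_t$ weakly in $L^1$ for each $t$, and uniformly in $W_1$;
- $D^\lambda\to\bar D$ weakly in $L^2(0,T;H^1)$, with $|\bar D|\le1$.

The second claim of Lemma E.2 lets us replace $q^\lambda\nabla D^\lambda$ by $p\nabla D^\lambda$ in the continuity equation. In the limit,

$$\int\chi(\bar q_t-q_0)=\int_0^t\!\!\int p\,\nabla\bar D\cdot\nabla\chi \tag{21}$$

for smooth $\chi$, and by mollification for all $\chi\in H_b$.

It remains to verify (3). Put $e^\lambda=p-q^\lambda$ and $\bar e=p-\bar q$. Let $\varrho_\delta$ be an even spatial mollifier. For every $K>0$,

$$\iint|D^\lambda-\varrho_\delta*D^\lambda|\,|e^\lambda|\le CK\delta+2\iint_{|e^\lambda|>K}|e^\lambda|,$$

where the integrals are over $[0,T]\times\mathbb T^d$. By uniform integrability, the left side tends to zero as $\delta\to0$, uniformly in $\lambda$. For fixed $\delta$, the functions $\varrho_\delta*e^\lambda$ converge boundedly and pointwise to $\varrho_\delta*\bar e$. Consequently,

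$$\iint D^\lambda e^\lambda\to\iint\bar D\bar e.$$

For any smooth $\chi(t,x)$ with $|\chi|\le1$, optimality in (18) gives $\iint D^\lambda e^\lambda\ge\iint\chi e^\lambda-C_\chi\lambda$. Passing to the limit and taking the supremum over $\chi$ yields

$$\iint\bar D\bar e\ge\iint|\bar e|.$$

Since $|\bar D|\le1$, this is (3). By (5) and (21), the pair $(\bar q,\bar D)$ is a geometric GAN flow on $[0,T]$. The uniqueness arguments in Appendices B and C apply on this interval and give $\bar q=q$. All subsequential limits agree, which proves the theorem. ∎
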